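\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sopt}{S^{opt}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}
\title{Protection against Mean-Field SIS Epidemics on Arbitrary Undirected Networks: A Logarithmic Approximation through a Potential Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A node exposed to an SIS virus can buy immunity at a cost $C$, or else pay $H$ times its steady-state infection probability in the $N$-intertwined mean-field approximation. The cheapest choice for the network as a whole is known for complete and complete bipartite graphs. We treat arbitrary undirected networks with $N$ nodes and arbitrary spreading rates, where selfish decisions can cost $N-1$ times the optimum.

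We design local cost functions under which the nodes play a convex potential game, and prove that every equilibrium has an expected social cost within a factor $O(\log(2+NH/C))$ of the optimum. A randomized algorithm, polynomial in $N$ and $H/C$, achieves the same factor. If an additive error $\eta H$ per node is allowed, a decentralized learning rule achieves the factor $O(\log(2/\eta))$ in $\mathrm{poly}(1/\eta)\log N$ rounds of communication between neighbors. Finally, under the Unique Games Conjecture, achieving any constant factor without additive error is NP-hard.
\end{abstract}

\section{Introduction}\label{sec:intro}
In the Susceptible Infected Susceptible (SIS) model, a virus crosses each link at rate $\beta$, and an infected node recovers at rate $\delta$ without gaining immunity. The $N$-intertwined mean-field approximation (NIMFA)~\cite{VOK} assigns a steady-state infection probability to every node. Immunizing a node removes it from the process and lowers the risk of the others.

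Trajanovski, Hayel, Altman, Wang and Van Mieghem~\cite{source} asked how well a network is protected when the nodes make this decision themselves. A node pays $C$ if it invests in protection, and $H$ times its infection probability if it does not. For the complete graph they gave a potential function, a bound on the Price of Anarchy (PoA) and a decentralized learning algorithm. They also analyzed complete bipartite graphs and cliques that share one node. As they point out, their method needs a family of graphs that keeps its form when nodes are removed.

Two obstacles arise beyond the complete graph. First, a node's own risk can be a poor guide. Take a star with $C<H$ and $\beta/\delta\ge H/(H-C)$. It is an equilibrium for all $N-1$ leaves to invest, although protecting the center alone removes the virus. Second, even a central planner faces a combinatorial problem whose objective is defined by a nonlinear fixed point. We know of no earlier approximation guarantee for it that covers all undirected networks and all spreading rates.

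We address both obstacles by charging a node for the outbreaks that it would relay. Write
\begin{equation}\label{eq:Lambda}
\Lambda=74+24\ln\max\{1,NH/C\}.
\end{equation}
For NIMFA on undirected networks, we prove the following.
\begin{enumerate}
\item With designed, locally computable costs, the nodes play a game with a convex potential. Every equilibrium has an expected social cost, measured as in~\cite{source}, of at most $\Lambda$ times the optimum.
\item A decentralized learning algorithm reaches $O(\log(2/\eta))$ times the optimum, plus $\eta HN$, in $\mathrm{poly}(1/\eta)\log N$ rounds with unrestricted message size. These bounds do not depend on the degrees or the spreading rates.
\item The social optimum has a randomized $\Lambda$-approximation in time polynomial in $N$ and $H/C$. The algorithm and the optimum face the same spreading rates. Once the chosen nodes are protected, the guarantee survives selfish equilibrium play by all the others.
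\item Under the Unique Games Conjecture, approximation within any constant factor is NP-hard, for every fixed $C$ and $H$.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:sis} states the model and the estimate on outbreak sizes that underlies the positive results. Section~\ref{sec:game} treats the game and the algorithm, Section~\ref{sec:hard} gives the lower bound, and Section~\ref{sec:concl} concludes. All proofs are in Appendices~\ref{app:sis}, \ref{app:game} and~\ref{app:hard}.

\section{Related work}\label{sec:related}
Games against SIS epidemics have been studied with a choice of curing rates~\cite{OOV}, and with vaccination under a degree-based approximation~\cite{HS}. In the inoculation game of Aspnes \emph{et al.}~\cite{ACY}, an infection reaches an entire unprotected component. The optimum is then a graph partitioning problem and has a logarithmic approximation~\cite{CDK}. In the SIS model, the cost of a component depends on more than its size.

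Altarelli \emph{et al.}~\cite{ABDWZ} minimize immunization cost plus mean-field infection cost by message passing, without a worst-case guarantee. Continuous investments have been treated by geometric programming~\cite{PZEJP} and by convex relaxations that are exact under additional conditions~\cite{MLB}. Saha \emph{et al.}~\cite{SAPV} approximate, within a logarithmic factor, the number of removals that bring the spectral radius below a threshold, while exceeding that threshold by a factor $1+\varepsilon$. This is a different objective: on a clique just above the epidemic threshold, eradication costs $C$, whereas doing nothing costs almost zero.

The closest technique is that of Babay \emph{et al.}~\cite{BDSTV} for the stochastic SIR model. They sample outbreaks, require a fractional solution to cover the transmission paths, and round it independently. This overspends the budget by a logarithmic factor when the expected number of paths is polynomial. Their bound for general graphs is a bicriteria factor $O(N^{2/3})$. We use the same kind of rounding. The new step is a relaxation that controls the number of relevant paths on every undirected network.

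Several other tools are borrowed. The link between endemic states and branching processes is classical, see e.g.~\cite{CP}, and the marking argument in Appendix~\ref{app:sis} is the ghost field of percolation theory~\cite{AB}. Marginal-contribution costs~\cite{MW} are a standard way to design potential games~\cite{MS}. Smoothing by random perturbation, and its analysis through the trace of the Hessian, come from online learning~\cite{KV,ALST}. Our update rule is a Frank--Wolfe step~\cite{FW,Jaggi}, and our lower bound reduces from a theorem of Lee~\cite{Lee}.

\section{SIS epidemics on networks}\label{sec:sis}
\subsection{Steady state and social cost}
A network on the nodes $1,\dots,N$ is a symmetric matrix $A=(\tau_{ij})$ of nonnegative spreading rates with zero diagonal. Nodes $i$ and $j$ are neighbors if $\tau_{ij}>0$. On an unweighted graph, every link has the rate $\tau=\beta/\delta$.

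Let $X$ be the set of protected nodes, and let $\psi(x)=x/(1+x)$. The NIMFA steady state $v(X)$ is the largest solution in $[0,1]^N$ of
\begin{equation}\label{eq:nimfa}
v_i=\psi\big((Av)_i\big)\quad(i\notin X),\qquad v_i=0\quad(i\in X).
\end{equation}
This is the metastable solution used in~\cite{source}. The prevalence and the social cost are
\[
I(X)=\sum_i v_i(X),\qquad S(X)=C|X|+H\,I(X),
\]
where $C,H>0$, and $\Sopt=\min_XS(X)$. Under mixed strategies $p\in[0,1]^N$, each node $j$ joins a random set $P$ independently with probability $p_j$. The expected social cost is $\bar S(p)=\E S(P)$.

\subsection{Outbreak trees}
For each node $i$ we define a random tree $T_i$ of \emph{individuals}, each of which has a node as its \emph{type}. The root has type $i$. An individual of type $j$ lives for an exponential time of mean one, during which it produces children of type $j'$ at Poisson rate $\tau_{jj'}$. Different individuals behave independently.

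Let $\pi(u)$ be the \emph{set} of types on the path from the root to the individual $u$, both ends included. Protecting $X$ leaves the subtree
\[
T_i^X=\{u\in T_i:\pi(u)\cap X=\emptyset\}.
\]

\begin{proposition}\label{prop:branch}
For all $i$ and $X$, we have $v_i(X)=\Pr[\,|T_i^X|=\infty\,]$. In particular, enlarging $X$ increases no $v_i(X)$.
\end{proposition}

An algorithm can inspect only a finite part of a tree. On an undirected network, a part whose size does not depend on $N$ is enough for the average node.

\begin{proposition}\label{prop:tail}
For every network, every $X$ and every real $M>1$,
\[
\sum_{i=1}^N\Pr\big[\,|T_i^X|>M\,\big]\le I(X)+\frac{2N}{\sqrt M}.
\]
\end{proposition}

Symmetry of $A$ is needed here. On a long directed path with $\tau=2$ the prevalence is zero, yet most trees grow exponentially large with probability bounded away from zero.

\section{Game model on an arbitrary network}\label{sec:game}
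Fix two accuracy parameters $\varepsilon,\eta\in(0,1]$, and set
\begin{equation}\label{eq:par}
a=\frac{\varepsilon}{8},\quad m=\Big\lceil\frac{256}{a\eta^2}\Big\rceil,\quad K=\frac1a\ln\frac{4m}{\eta}.
\end{equation}
Thus $K=O(\varepsilon^{-1}\log\frac{2}{\varepsilon\eta})$. Each node $j$ chooses an \emph{effort} $y_j\in[0,1]$, which commits it to invest with probability
\begin{equation}\label{eq:p}
p_j(y)=\min\{1,Ky_j\}.
\end{equation}

\subsection{Liability game}
For $z\in\mathbb R^N$, give each individual the weight $z(u)=\sum_{j\in\pi(u)}z_j$. An \emph{$m$-subtree} of a tree $T$ is a connected set $R$ of exactly $m$ individuals that contains the root. Let
\[
c^R_j=\frac1m\,\big|\{u\in R:j\in\pi(u)\}\big|
\]
be the fraction of $R$ that protecting $j$ would remove. The vector $c^R$ has at most $m$ nonzero entries, each at most $1$, and $c^R\cdot z$ is the average weight in $R$. Define
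\begin{equation}\label{eq:f}
f_T(z)=\max\Big\{0,\ \max_R\big(1-a-c^R\cdot z\big)\Big\},
\end{equation}
with $f_T=0$ if $|T|<m$. The \emph{charge} $c(T,z)$ is the maximizing vector $c^R$ if $f_T(z)>0$, and zero otherwise. Only finitely many vectors $c^R$ exist, so the charge is uniquely defined for almost every $z$.

We add a small perturbation so that expected charges vary slowly with the efforts. Let $r=\ln(N+1)$ and $\omega=a/m$. Let $\xi_1,\dots,\xi_N$ be independent of each other and of the trees, with density
\begin{equation}\label{eq:rho}
\rho(x)=\frac{r}{N\omega}\,e^{rx/\omega},\qquad 0\le x\le\omega.
\end{equation}
The \emph{liability} $g_j$ of node $j$ and the function $F$ are
\[
g_j(y)=\sum_i\E\,c_j(T_i,y+\xi),\quad F(y)=\sum_i\E f_{T_i}(y+\xi).
\]
The liability depends only on the rates and efforts within $2m$ hops of $j$.

\begin{definition}\label{def:game}
In the \emph{liability game}, node $j$ has the cost
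\[
J_j(y)=KCy_j+(1+\varepsilon)H\int_{y_j}^1g_j(t,y_{-j})\,dt,
\]
where $y_{-j}$ denotes the other efforts. An \emph{equilibrium} is a vector $y\in[0,1]^N$ at which no node can lower its cost by changing its own effort.
\end{definition}

In~\cite{source}, a node compares $C$ with $H$ times its own infection probability. Here it compares $KC$ with $(1+\varepsilon)H$ times its liability. The costs $J_j$ are prescribed by a protocol designer, but we always judge the outcome by the original social cost $\bar S$.

\begin{proposition}\label{prop:pot}
The function $F$ is convex and continuously differentiable, with $\nabla F=-g$. With $L=m(m+1)r/\omega$, for all $x,y\in\mathbb R^N$,
\begin{equation}\label{eq:smooth}
F(y+x)\le F(y)-g(y)\cdot x+NL\|x\|_\infty^2 .
\end{equation}
The liability game has the exact potential
\[
\Phi(y)=KC\sum_jy_j+(1+\varepsilon)HF(y),
\]
and its equilibria are precisely the minimizers of $\Phi$ on $[0,1]^N$. In particular, an equilibrium exists.
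\end{proposition}

\subsection{Performance of the equilibrium}
The convex function $F$ is tied to the prevalence from both sides. We write $1_X$ for the indicator vector of $X$.

\begin{proposition}\label{prop:sandwich}
For every set $X$,
\begin{equation}\label{eq:complete}
F(1_X)\le I(X)+\eta N/8 .
\end{equation}
For every $y\in[0,1]^N$, the random set $P$ drawn from $p(y)$ satisfies
\begin{equation}\label{eq:sound}
\E I(P)\le(1+\varepsilon)F(y)+\eta N/4 .
\end{equation}
\end{proposition}

The reason is as follows. By Proposition~\ref{prop:tail}, a set $X$ that makes a tree finite usually makes it much smaller than $m$, and then $f_T(1_X)=0$. Conversely, a small value of $f_T$ means that fewer than $m$ individuals have small weight. Random investments then need to cut fewer than $m$ paths, however many paths the network has.

\begin{theorem}\label{thm:eq}
On every undirected network, every equilibrium $y^*$ of the liability game satisfies, for every set $X$,
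\[
\bar S(p(y^*))\le KC|X|+(1+\varepsilon)H\,I(X)+\eta HN/2 .
\]
\end{theorem}

Only the investment cost is multiplied by the logarithm. A small enough $\eta$ removes the additive term and bounds the PoA.

\begin{corollary}\label{cor:poa}
Let $\varepsilon=1$ and $\eta=\min\{1,C/(HN)\}$. On every undirected network, every equilibrium of the liability game satisfies $\bar S(p(y^*))\le\Lambda\Sopt$.
\end{corollary}

\subsection{Decentralized algorithm}
The nodes estimate their liabilities with harmless \emph{probes} that imitate the virus. A probe of node $i$ explores a fresh copy of $T_i$, with a fresh perturbation $\xi$ and the weights $z=y+\xi$. Node $j$ hosts the individuals of type $j$, and draws $\xi_j$ when the probe first asks for it.

The probe starts with $R$ equal to the root. It repeatedly adds the lightest individual outside $R$ whose parent is in $R$, until $|R|=m$ or no such individual is left. If $|R|=m$ and the average weight in $R$ is below $1-a$, each node $j$ is charged $c^R_j$. Otherwise nobody is charged.

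Let $B=\lceil64m/\eta^2\rceil$ and $k_{\max}=\lceil32L/\eta\rceil$. Starting from $y[0]=0$, the nodes repeat three steps in the time slots $k=0,\dots,k_{\max}-1$.
\begin{enumerate}
\item Every node launches $B$ independent probes.
\item Node $j$ divides the total charge it receives by $B$ to obtain $\hat g_j$. It sets $\sigma_j[k]=1$ if $(1+\varepsilon)H\hat g_j>KC$, and $\sigma_j[k]=0$ otherwise.
\item With the learning rate $b[k]=2/(k+2)$, it updates
\[
y_j[k+1]=y_j[k]+b[k]\big(\sigma_j[k]-y_j[k]\big).
\]
\end{enumerate}
At the end, node $j$ invests with probability $p_j(y[k_{\max}])$.

A node needs to know only the rates of its own links and the numbers $N,C,H,\varepsilon,\eta$. In one \emph{round}, it may send one message of any size to each neighbor.

\begin{theorem}\label{thm:alg}
On every undirected network, the algorithm uses $O(\varepsilon^{-4}\eta^{-7}\log(N+1))$ time slots of $O(m^2)$ rounds each. The set $P$ of investing nodes satisfies, for every set $X$,
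\[
\E S(P)\le KC|X|+(1+\varepsilon)H\,I(X)+\eta HN .
\]
The total work, counted in arithmetic operations and random draws, is polynomial in $N$, $1/\varepsilon$ and $1/\eta$.
\end{theorem}

With $\varepsilon=1$, this gives $\E S(P)\le O(\log(2/\eta))\,\Sopt+\eta HN$. Theorems~\ref{thm:eq} and~\ref{thm:alg} hold, with the same proofs, for node-dependent costs $C_j$. They also allow nodes that cannot invest, such as the core node in~\cite{source}: their efforts are fixed at zero and they are excluded from $X$.

A central planner obtains three further guarantees on every undirected network.

\begin{corollary}\label{cor:approx}
A randomized algorithm, with work polynomial in $N$ and $H/C$, returns a set $P$ with $\E S(P)\le\Lambda\Sopt$.
\end{corollary}

\begin{corollary}\label{cor:selfish}
Suppose that the planner protects the set $P$ of Corollary~\ref{cor:approx}, and that the other nodes then play any pure or mixed Nash equilibrium of the original game of~\cite{source}. The expected social cost, including the planner's expense, is at most $\Lambda\Sopt$.
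\end{corollary}

\begin{corollary}\label{cor:budget}
Given a budget of $n\le N$ nodes, a randomized algorithm with work polynomial in $N$, $1/\varepsilon$ and $1/\eta$ returns a set $P$ with $\E|P|\le Kn$ and
\[
\E I(P)\le(1+\varepsilon)\min_{|X|\le n}I(X)+\eta N .
\]
\end{corollary}

\section{Limits of efficient protection}\label{sec:hard}
In the \emph{$\ell$-bounded vertex cut} problem, we are given an undirected graph with two nonadjacent terminals $s$ and $t$. The task is to remove the fewest other vertices so that no $s$--$t$ path with at most $\ell$ internal vertices remains. We use the following consequence of~\cite[Theorem 1.3]{Lee}.

\begin{theorem}[Lee]\label{thm:lee}
Assume the Unique Games Conjecture. For every constant $\mu$ there is a constant $\ell$ such that $\ell$-bounded vertex cut is NP-hard to approximate within the factor $\mu$.
\end{theorem}

We replace one terminal by weak sources of infection, and the other by large trees that amplify whatever infection reaches them. The social cost then detects whether a short path is left.

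\begin{theorem}\label{thm:hard}
Assume the Unique Games Conjecture, and fix any $C,H>0$. Given an unweighted undirected graph and a rational spreading rate $\tau$, it is NP-hard to find a set whose social cost is within any fixed constant factor of $\Sopt$.
\end{theorem}

Under this conjecture, the factor $\Lambda$ in Corollary~\ref{cor:approx} therefore cannot be replaced by a constant unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\section{Conclusions}\label{sec:concl}
When a node's own risk is replaced by its liability, the protection problem of~\cite{source} has a potential, a logarithmic PoA and a convergent decentralized algorithm on every undirected network. The key fact is that, on such networks, large but finite mean-field outbreaks are uniformly rare.

The constants and exponents above are large, and we have neither optimized them nor evaluated the algorithm numerically. The results concern NIMFA, and we make no claim about the optimum of the exact Markov process. The best achievable factor, between a constant and a logarithm, remains open, as does the case of directed networks.

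\appendices

\section{Proofs of the propositions on outbreak trees}\label{app:sis}
Suppose that each child of type $j$ has some property independently with probability $x_j$. Conditioning on the lifetime, the probability that no child of an individual of type $i$ has the property is
\begin{equation}\label{eq:pgf}
\int_0^\infty e^{-t}e^{-t(Ax)_i}\,dt=\frac1{1+(Ax)_i}.
\end{equation}

\subsubsection*{\textbf{Proposition~\ref{prop:branch}}}
Let $v_i^{(k)}$ be the probability that $T_i^X$ has an individual at depth $k$. It is zero for $i\in X$. For $i\notin X$ we have $v_i^{(0)}=1$ and, by (\ref{eq:pgf}),
\begin{equation}\label{eq:iter}
v_i^{(k+1)}=\psi\big((Av^{(k)})_i\big).
\end{equation}
Every individual has finitely many children, so $v_i^{(k)}$ decreases to $\Pr[\,|T_i^X|=\infty\,]$. The limit solves (\ref{eq:nimfa}). The map in (\ref{eq:iter}) is monotone, so by induction $v^{(k)}$ dominates every solution in $[0,1]^N$. Hence the limit is $v(X)$. \done

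\subsubsection*{\textbf{Proposition~\ref{prop:tail}}}
Delete the nodes of $X$, so that all vectors and sums range over the unprotected nodes, and write $v=v(X)$. Mark each individual independently with probability $\theta\in(0,1)$. Let $w_i$ be the probability that $T_i^X$ contains a mark. By (\ref{eq:pgf}), $1-w_i=(1-\theta)/(1+(Aw)_i)$. Together with (\ref{eq:nimfa}), this gives
\begin{equation}\label{eq:wv}
(Aw)_i=\frac{w_i-\theta}{1-w_i},\qquad(Av)_i=\frac{v_i}{1-v_i}.
\end{equation}
An infinite tree almost surely contains a mark. Hence $\max\{v_i,\theta\}\le w_i<1$, and $w\to v$ as $\theta\to0$.

For any real vector $x$, we have $2x_ix_j\le x_i^2w_j/w_i+x_j^2w_i/w_j$. Since $A$ is symmetric,
\[
x^TAx\le\sum_ix_i^2\frac{(Aw)_i}{w_i}\le\sum_i\frac{x_i^2}{1-w_i}.
\]
Letting $\theta\to0$ yields, for all $x$,
\begin{equation}\label{eq:stab}
x^TAx\le\sum_i\frac{x_i^2}{1-v_i}.
\end{equation}

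Now take $\theta=1/M$ and $x=w-v$. By (\ref{eq:wv}),
\[
(Ax)_i=\frac{x_i}{(1-w_i)(1-v_i)}-\frac{\theta}{1-w_i}.
\]
Substituting this in (\ref{eq:stab}), we obtain
\[
\sum_i\frac{x_i}{1-w_i}\Big(\frac{x_iw_i}{1-v_i}-\theta\Big)\le0 .
\]
Put $q_i=x_i/(1-v_i)\in[0,1)$, so that $1-w_i=(1-v_i)(1-q_i)$. Then $x_i/(1-w_i)=q_i/(1-q_i)$ and $w_i\ge q_i$. Therefore
\[
\sum_i\frac{q_i}{1-q_i}\,(q_i^2-\theta)\le0 .
\]
The function $q/(1-q)$ is increasing, so each term is at least $\frac{\sqrt\theta}{1-\sqrt\theta}(q_i^2-\theta)$, whichever sign $q_i^2-\theta$ has. It follows that $\sum_iq_i^2\le\theta N$. By the Cauchy--Schwarz inequality,
\[
\sum_ix_i\le\sum_iq_i\le N/\sqrt M .
\]

Finally, $x_i$ is the probability that $T_i^X$ is finite and contains a mark. Since $1-(1-\theta)^M\ge1-e^{-1}>\frac12$, we have $\Pr[M<|T_i^X|<\infty]\le2x_i$. Summing over $i$ and applying Proposition~\ref{prop:branch} gives the claim. \done

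\section{Proofs of the results on the liability game}\label{app:game}

\subsubsection*{\textbf{Proposition~\ref{prop:pot}}}
Fix a tree $T$. Write $f=f_T$, $c(z)=c(T,z)$ and $\tilde f(y)=\E_\xi f(y+\xi)$. The function $f$ is a maximum of finitely many affine functions, and $\nabla f=-c$ almost everywhere. Hence $\tilde f$ is convex, and $\nabla\tilde f(y)=-\E_\xi c(y+\xi)$ by dominated convergence. This gradient is continuous, being a convolution of a bounded function with an integrable density. Only finitely many functions $f_T$ occur, so averaging over trees proves the first claim.

We next bound the second derivatives of $\tilde f$, in the sense of distributions. The gradient of $f$ is constant on each of finitely many polyhedra. Across a common facet of two of them, it jumps by a vector $\zeta$ normal to that facet. The Hessian of $f$ is thus the sum, over these facets, of $\zeta\zeta^T/\|\zeta\|_2$ times surface measure. Each $\zeta$ is a difference of two charges and has at most $2m$ nonzero entries, so
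\[
(\zeta\cdot x)^2\le2m\|\zeta\|_2^2\,\|x\|_\infty^2 .
\]
With $\partial_x$ denoting the derivative in the direction $x$, this says that $\partial_x^2f\le2m\|x\|_\infty^2\sum_j\partial_j^2f$ as measures. Averaging over $\xi$ preserves the inequality:
\begin{equation}\label{eq:trace}
\partial_x^2\tilde f\le2m\|x\|_\infty^2\sum_j\partial_j^2\tilde f .
\end{equation}

To bound the right side, write
\[
\partial_j\tilde f(y)=-\E\int_{y_j}^{y_j+\omega}c_j(t,y_{-j}+\xi_{-j})\,\rho(t-y_j)\,dt .
\]
This is Lipschitz in $y_j$. On differentiating it, the upper limit contributes a nonpositive term and the lower limit contributes at most $\rho(0)=r/(N\omega)$. Inside the integral, $\rho'=(r/\omega)\rho$. Hence, almost everywhere,
\[
\partial_j^2\tilde f(y)\le\frac r\omega\Big(\frac1N+\E_\xi c_j(y+\xi)\Big).
\]
Since $\sum_jc_j\le m$, inequality (\ref{eq:trace}) gives $\partial_x^2\tilde f\le2L\|x\|_\infty^2$. The same bound holds pointwise for every mollification of $\tilde f$. Applying Taylor's formula to these and passing to the limit, we get
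\[
\tilde f(y+x)\le\tilde f(y)+\nabla\tilde f(y)\cdot x+L\|x\|_\infty^2 .
\]
Averaging over $T_i$ and summing over $i$ gives (\ref{eq:smooth}).

Because $\partial_jF=-g_j$, the integral in $J_j$ equals $F(y)-F(1,y_{-j})$. So $J_j-\Phi$ does not depend on $y_j$, which means that $\Phi$ is an exact potential. Its minimizers are therefore equilibria. Conversely, at an equilibrium $y$ we have $\partial_j\Phi(y)(y_j'-y_j)\ge0$ for all $j$ and all $y'\in[0,1]^N$. Summing over $j$ and using convexity gives $\Phi(y')\ge\Phi(y)$. \done

\subsubsection*{\textbf{Proposition~\ref{prop:sandwich}}}
Let $z=1_X+\xi$. Every individual outside $T_i^X$ has weight at least $1$, and all weights are nonnegative. If $|T_i^X|\le am$, every $m$-subtree has average weight at least $1-a$, so $f_{T_i}(z)=0$. Otherwise $f_{T_i}(z)\le1$. Proposition~\ref{prop:tail} with $M=am\ge256/\eta^2$ now gives
\begin{equation}\label{eq:big}
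F(1_X)\le\sum_i\Pr\big[|T_i^X|>am\big]\le I(X)+\frac{\eta N}8 .
\end{equation}

For (\ref{eq:sound}), fix a realization $T$ of $T_i$, and draw $P$ independently of it. Consider the set
\[
Z=\{u\in T:y(u)<2a\}.
\]
It contains all ancestors of each of its members. There are two cases.

1) $|Z|\ge m$. Then $Z$ contains an $m$-subtree $R$, and $c^R\cdot y<2a$. Moreover, $c^R\cdot\xi\le m\omega=a$. Hence $f_T(y+\xi)\ge1-4a=1-\varepsilon/2$, and so $(1+\varepsilon)f_T(y+\xi)\ge1$ for every $\xi$.

2) $|Z|<m$. If $T^P$ is infinite, it contains an individual outside $Z$. Let $u$ be the first individual of weight $y(u)\ge a$ on the path from the root to that individual, and let $j$ be the type of $u$. Since $j\notin P$, we have $p_j<1$ and thus $y_j<1/K\le a$. The parent of $u$, if there is one, has weight below $a$. Therefore $a\le y(u)<2a$.

There are fewer than $m$ individuals with weight in $[a,2a)$. Each of them belongs to $T^P$ with probability
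\[
\prod_{j\in\pi(u)}(1-p_j)\le e^{-Ky(u)}\le e^{-Ka}=\frac{\eta}{4m}.
\]
So $T^P$ is infinite with probability at most $\eta/4$.

In both cases,
\[
\Pr\big[\,|T^P|=\infty\mid T\,\big]\le(1+\varepsilon)\E_\xi f_T(y+\xi)+\eta/4 .
\]
Averaging over $T_i$, summing over $i$ and using Proposition~\ref{prop:branch} gives (\ref{eq:sound}). \done

\subsubsection*{\textbf{Theorem~\ref{thm:eq}}}
Since $\E|P|\le K\sum_jy_j$ and $1+\varepsilon\le2$, Proposition~\ref{prop:sandwich} implies, for all $y\in[0,1]^N$ and all $X$,
\begin{align}
\bar S(p(y))&\le\Phi(y)+\eta HN/4,\label{eq:up}\\
\Phi(1_X)&\le KC|X|+(1+\varepsilon)HI(X)+\eta HN/4.\label{eq:down}
\end{align}
By Proposition~\ref{prop:pot}, $\Phi(y^*)\le\Phi(1_X)$. \done

\subsubsection*{\textbf{Corollary~\ref{cor:poa}}}
Here $2048\le m\le2049/\eta^2$, so
\[
72\le K\le8\ln(8196/\eta^3)\le\Lambda-1 .
\]
Also $\eta HN\le C$. If $\Sopt\ge C$, Theorem~\ref{thm:eq} gives $\bar S(p(y^*))\le K\Sopt+C/2\le\Lambda\Sopt$.

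If $\Sopt<C$, the optimal set is empty and $HI(\emptyset)<C$. Only trees with at least $m$ individuals produce a charge. The second inequality in (\ref{eq:big}) therefore gives $g_j(y)\le I(\emptyset)+\eta N/8$ for all $j$ and $y$. Hence $2Hg_j(y)<3C<KC$, and $J_j$ is strictly increasing in $y_j$. The only equilibrium is $y^*=0$, which is optimal. \done

\subsubsection*{\textbf{Theorem~\ref{thm:alg}}}
We first check the probes. Weights do not decrease from parent to child, so a probe adds individuals in nondecreasing order of weight. Any individual left outside $R$ is, or descends from, a candidate that was not added or a child of the last addition. It is thus at least as heavy as every member of $R$. So $R$ has the least average weight among the $m$-subtrees, and the probe almost surely distributes the charge $c(T_i,y+\xi)$.

Offspring need to be generated only for members of $R$, and at most $m$ children of each type are needed per member. This gives the bound on the work. One addition requires the root to contact a host fewer than $m$ hops away, and that host to contact its neighbors. This takes $O(m)$ rounds. All probes of a slot run in parallel, so a slot takes $O(m^2)$ rounds. The bound on $k_{\max}$ follows from (\ref{eq:par}) and the definition of $L$.

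Now condition on $y=y[k]$, and write $g=g(y)$ and $\sigma=\sigma[k]$. The charges of different probes are independent and have entries in $[0,1]$. Hence $\E\hat g_j=g_j$ and $\mathrm{Var}\,\hat g_j\le g_j/B$. Since $\sum_jg_j\le Nm$,
\[
\E\|\hat g-g\|_1\le\sum_j\sqrt{g_j/B}\le N\sqrt{m/B}\le\eta N/8 .
\]
Let $y^*$ minimize $\Phi$. Over $[0,1]^N$, the vector $\sigma$ minimizes the linear function with coefficients $KC-(1+\varepsilon)H\hat g_j$. As $\|\sigma-y^*\|_\infty\le1$, it follows that
\[
\nabla\Phi(y)\cdot(\sigma-y^*)\le2H\|\hat g-g\|_1 .
\]
By convexity, $\nabla\Phi(y)\cdot(y^*-y)\le\Phi(y^*)-\Phi(y)$. We add these two inequalities and apply (\ref{eq:smooth}) with $x=b[k](\sigma-y)$. For
\[
D_k=\E\Phi(y[k])-\Phi(y^*)-\eta HN/4,
\]
the result is
\[
D_{k+1}\le(1-b[k])D_k+2HNL\,b[k]^2 .
\]
Since $b[0]=1$ and $(k+1)(k+3)\le(k+2)^2$, induction gives $D_k\le8HNL/(k+2)$ for all $k\ge1$. Therefore
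\[
\E\Phi(y[k_{\max}])\le\Phi(1_X)+\eta HN/2 .
\]
Combining this with (\ref{eq:up}) and (\ref{eq:down}) completes the proof. \done

\subsubsection*{\textbf{Corollary~\ref{cor:approx}}}
Compute $v^{(k)}$ from (\ref{eq:iter}) with $X=\emptyset$ and $k=\lceil(2NH/C)^2\rceil+1$. A tree that reaches depth $k$ has more than $k$ individuals. By Proposition~\ref{prop:tail},
\[
S(\emptyset)\le H\|v^{(k)}\|_1\le S(\emptyset)+C .
\]
If $H\|v^{(k)}\|_1\le2C$, return the empty set. Every other set costs at least $C$, so $S(\emptyset)\le2\Sopt$. Otherwise $S(\emptyset)>C$, and hence $\Sopt\ge C$. In this case, run the learning algorithm with the parameters of Corollary~\ref{cor:poa}. Theorem~\ref{thm:alg} gives $\E S(P)\le K\Sopt+C\le\Lambda\Sopt$. \done

\subsubsection*{\textbf{Corollary~\ref{cor:selfish}}}
By Proposition~\ref{prop:branch}, a node $i\notin P$ that does not invest pays at most $Hv_i(P)$, whatever the others do. Its expected cost at an equilibrium is no larger. Summing and adding $C|P|$ bounds the social cost by $S(P)$. \done

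\subsubsection*{\textbf{Corollary~\ref{cor:budget}}}
In step 2), set $\sigma_j[k]=1$ for exactly the $n$ nodes with the largest $\hat g_j$. This maximizes $\hat g\cdot\sigma$ over the convex set $Y=\{y\in[0,1]^N:\sum_jy_j\le n\}$. All iterates stay in $Y$, so $\E|P|\le Kn$. The proof of Theorem~\ref{thm:alg} applies with $C=0$, $H=1$ and $Y$ in place of $[0,1]^N$, and it gives the bound on $\E I(P)$. \done

\section{Proof of the lower bound}\label{app:hard}

\subsubsection*{\textbf{Theorem~\ref{thm:hard}}}
We use the following comparison principle. Suppose that $x$ vanishes on $X$, and that $x_i>0$ and $x_i\ge\psi((Ax)_i)$ for all $i\notin X$. Then $v(X)\le x$. Indeed, if $\lambda=\max_{i\notin X}v_i/x_i$ exceeded $1$, a maximizing node would have $(Ax)_i>0$ and
\[
v_i\le\psi(\lambda(Ax)_i)<\lambda\psi((Ax)_i)\le\lambda x_i,
\]
which is a contradiction.

\emph{Construction.} Take an instance of $\ell$-bounded vertex cut with $\ell\ge1$. Let $\Gamma$ be the graph on its $n$ nonterminal vertices, and let $V_s$ and $V_t$ be the neighborhoods of the terminals. A path in $\Gamma$ from $V_s$ to $V_t$ is \emph{short} if it has at most $\ell$ vertices. A \emph{cut} is a set of vertices that meets every short path. We may assume that the smallest cut has size $n_0\ge1$.

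Let $d\ge64n^2$ be the smallest even perfect square with
\begin{equation}\label{eq:d}
\frac{H(4n)^{\ell+2}}{\sqrt d}\le C,\qquad\frac{H\sqrt d}{2^{6\ell+12}}\ge nC .
\end{equation}
Set
\[
\gamma=d^{-3/2},\quad\tau=\frac{1+\gamma}d,\quad D=\frac{d^2}{16},\quad h=\ell+2 .
\]
For each $i\in V_s$, add to $\Gamma$ a clique $Q_i$ on $d+1$ new nodes, and link one of them to $i$. For each $j\in V_t$, add a complete $D$-ary tree of depth $h$ with root $j$. For fixed $\ell$, $C$ and $H$, the resulting graph has size polynomial in $n$.

\emph{A cut has a small social cost.} Let $X$ be a cut. For $j\in\Gamma\setminus X$, let $k_j$ be the least number of vertices on a path from $V_s$ to $j$ in $\Gamma\setminus X$, capped at $\ell+1$. Then $k_j=\ell+1$ on $V_t\setminus X$. Put $\nu=2n\tau\le1$. Define $x=0$ on $X$, and elsewhere
\[
x=\begin{cases}
2\gamma&\text{on the cliques},\\
2\gamma\nu^{k_j}&\text{at }j\in\Gamma\setminus X,\\
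2\gamma\nu^{\ell+1}(2\tau)^k&\text{at depth $k\ge1$ of a tree}.
\end{cases}
\]
We verify the hypothesis of the comparison principle, using $\tau\le2/d$.

Consider an unprotected node $j$ outside the cliques. Its tree children, if it has any, contribute $2\tau^2Dx_j\le x_j/2$ to $(Ax)_j$. If $j\notin\Gamma$, its parent contributes at most $x_j/2$. If $j\in\Gamma$, it has at most $n$ other neighbors, each of value at most $x_j/\nu$, and they contribute at most $x_j/2$. In both cases, $\psi((Ax)_j)\le(Ax)_j\le x_j$.

At a clique node $j$, we use $\tau\nu\le8n/d^2\le\gamma$ to get
\[
(Ax)_j\le2\gamma(1+\gamma+\tau\nu)\le\frac{2\gamma}{1-2\gamma},
\]
so again $\psi((Ax)_j)\le x_j$.

Hence $v(X)\le x$. Since $\nu\le4n/d$ and $\sum_{k=1}^h(2\tau D)^k\le d^h$,
\[
I(X)\le2\gamma n\big(d+2+(4n)^{\ell+1}d\big)\le\frac{(4n)^{\ell+2}}{\sqrt d}.
\]
Taking a smallest cut and using (\ref{eq:d}), we obtain
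\begin{equation}\label{eq:yes}
\Sopt\le C(n_0+1)\le2Cn_0 .
\end{equation}

\emph{A small social cost yields a cut.} Let $P$ be any set of nodes with $S(P)<nC$, so that $|P|<n$. Let $X_P$ consist of $P\cap\Gamma$ and of every $i\in V_s$ whose clique meets $P$. Then $|X_P|\le|P|$. We claim that $X_P$ is a cut.

Suppose instead that a short path from $i\in V_s$ to $j\in V_t$ avoids $X_P$. The clique $Q_i$ is then unprotected. On its own it has the steady state $1-1/(\tau d)\ge\gamma/2$, so $v(P)\ge\gamma/2$ on $Q_i$ by Proposition~\ref{prop:branch}. An unprotected neighbor of a node with infection probability $v$ has infection probability at least $\psi(\tau v)\ge v/(2d)$.

At least $D-n\ge D/2$ of the subtrees below $j$ contain no node of $P$. Together they have at least $D^h/2$ leaves, each joined to $Q_i$ by an unprotected path of at most $\ell+h$ links. Therefore
\[
I(P)\ge\frac{D^h}2\cdot\frac\gamma2\,(2d)^{-\ell-h}=\frac{\sqrt d}{2^{6\ell+12}} .
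\]
By (\ref{eq:d}), this contradicts $S(P)<nC$, and the claim follows.

Given any set $P$, output $X_P$ if it is a cut, and all of $\Gamma$ otherwise. By the claim, the output is a cut of size at most $S(P)/C$. If $S(P)\le\mu\Sopt$, this size is at most $2\mu n_0$ by (\ref{eq:yes}). Theorem~\ref{thm:lee}, applied with the constant $2\mu$, completes the proof. \done

\end{document}
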